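# Which Fairness Constraint Undoes Which Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Stangl showed that empirical risk minimization (ERM) under the Equal Opportunity constraint recovers the Bayes optimal classifier when one group's data is thinned and mislabeled at constant rates. We ask why this constraint works, what happens when the rates depend on the features, and whether another method could do better.

For binary labels we answer all three questions. We consider every constraint that equates some function of the confusion matrix across groups. Such a constraint recovers from a convex family of biases that displace the decision boundary if and only if the biases keep the two Bayes classes in order and all conserve one weighted count of the labels. Outside a degenerate case, the constraint is essentially unique. For arbitrary feature-dependent rates, we determine the minimax excess error over all learning algorithms, and a parity constraint attains it up to a factor depending only on the severity of the bias. We also show that every constraint that recovers in the Blum–Stangl model loses $\Omega(\sqrt\alpha)$ accuracy under malicious noise of rate $\alpha$, and that with three labels no constraint recovers.

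## 1 Introduction

Training data can misrepresent a demographic group. Its qualified members may be missing from the records, or may be recorded as unqualified. Blum and Stangl [1] observed that a fairness constraint can then improve accuracy on the true distribution, because it lets a reliably measured group steer the classifier used for the other group. In their most general model Equal Opportunity succeeds, while Demographic Parity, Equalized Odds and re-weighting fail.

Stangl's thesis [2] raises three questions about this result. What accounts for the success of Equal Opportunity? Does it survive when the bias depends on an example's distance from the decision boundary? And how does it fit with the finding of [3] that the same constraint amplifies malicious noise? Comparing a few named constraints cannot settle these questions, since an unnamed one might do better. We therefore study all constraints at once, and then all algorithms.

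### 1.1 Summary of Results

Give each negative example a weight $w_0$ and each positive example a weight $w_1$. We say a classifier satisfies **$w$-parity** if it accepts the same fraction of the total weight in both groups. Equal Opportunity, Demographic Parity and equality of false positive rates are the cases $w=(0,1)$, $(\frac12,\frac12)$ and $(1,0)$. A bias **conserves** $w$ if it multiplies the weight at every feature point by the same factor.

1. **Characterization (Theorem 1).** Some fairness constraint recovers from a bias model if and only if its biases keep order and conserve a common $w$. In that case $w$-parity recovers. We assume no regularity of the constraint.
2. **Uniqueness (Theorem 2).** Unless the model consists of one feature-independent bias at varying strengths, $w$-parity is essentially the only continuous constraint that recovers. In the model of [1], Equal Opportunity is the only one, continuous or not.
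3. **Optimality among all algorithms (Theorems 3 and 4).** Once one harmful mechanism acts at an arbitrary feature-dependent rate, exact recovery is possible only if some $w$-parity achieves it. When all rates are feature-dependent, an approximate $w$-parity is minimax optimal up to constants. For example, suppose that positives are dropped, negatives are dropped and labels are flipped, each up to some maximum rate. The minimax excess error is then of order

$$(\text{largest rate})\times(\text{second largest rate}).$$

4. **Two limits (Theorems 5 and 6).** Any constraint that recovers in the model of [1] loses $\Omega(\sqrt\alpha)$ under malicious noise. In the three-label version of that model, no constraint recovers.

As in [1], we work in the infinite sample limit.

### 1.2 Related Work

The closest work is by Sharma and Deshpande [4], who extend the analysis of [1] to Massart noise and more general distributions. Maity et al. [5] give a necessary and sufficient condition for a given fairness constraint to mitigate a subpopulation shift. These papers begin with a constraint and find conditions under which it works. Our negative results range over all constraints or all learners.

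Anthis and Veitch [6] match three standard fairness notions to three causal models of the data. Taturyan et al. [7] interpret standard notions as stability under resampling. Kleinberg and Raghavan [8] and Jiang and Nachum [9] correct particular biases with particular interventions.

Several ingredients of our positive results are known. The invariance of recall under one-sided label flips is a basic tool in positive-unlabeled learning [10]. Instance-dependent noise that preserves the ranking of examples is studied in [11]. Lemma 1 is the usual thresholding argument for fair classifiers [4, 12, 13]. Theorem 5 adapts the hard instance of [3], in a model introduced in [14].

## 2 Model

### 2.1 True Labels

There are two groups, $A$ and $B$, each with its own finite set of feature points. A point $x$ is described by a vector $u(x)=(u_0,u_1)$, where $u_y$ is the probability within the group of drawing $x$ with true label $y$. Write

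$$|u|=u_0+u_1,\qquad s(u)=u_1/|u|,\qquad g(u)=u_1-u_0 .$$

We call $s(u)$ the *score*. Let $Q=(0,\infty)^2$, and let $Q_+$ and $Q_-$ be the parts of $Q$ where $g>0$ and $g<0$. The vector $m=(1,1)$ spans the boundary between them. We assume that every $u(x)$ lies in $Q_+\cup Q_-$ and that both sides occur. We often leave distributions unnormalized.

A classifier $h$ accepts $x$ with probability $h(x)$. Its *confusion matrix* on a group is

$$c=(P,N),\qquad P=\sum_x h(x)u(x),\qquad N=\sum_x(1-h(x))u(x).$$

The Bayes optimal classifier $h^*$ accepts exactly the points in $Q_+$, and the excess error of $h$ is $\sum_x(h^*(x)-h(x))\,g(u(x))$. The possible confusion matrices of $h^*$ form the open convex cone $\Omega=Q_+\times Q_-\subset\mathbb R^4$.

**We assume that $h^*$ has the same normalized confusion matrix in both groups.** The distributions are otherwise arbitrary. The label model of [1], with noise rate $0<\eta<\frac12$, is the case in which all scores are $\eta$ or $1-\eta$.

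### 2.2 Biased Training Data

Group $A$ is observed correctly. In Group $B$, each $u(x)$ is replaced by an observed vector $o(x)$.

**Definition 1.** A *bias* is a continuous map $\varphi:Q\to Q$ with $\varphi(au)=a\varphi(u)$ for $a>0$. It produces $o(x)=\varphi(u(x))$. A *bias model* $\mathcal B$ is a convex set of biases containing the identity $I$. We say that $\varphi$

- *moves the boundary* if $g(\varphi(m))\ne0$;
- *keeps order* if $s(\varphi(u))>s(\varphi(u'))$ for all $u\in Q_+$ and $u'\in Q_-$;
- *conserves* $w\in\mathbb R^2$ if there is a $\lambda$ with $w\cdot\varphi(u)=\lambda\,w\cdot u$ for all $u$.

Convexity means that the strength of a bias is unknown and that different biases may affect different records. A linear bias is a nonnegative matrix and acts at constant rates. The *Blum–Stangl model* consists of the matrices

$$\begin{pmatrix}\beta_{NEG}&\beta_{POS}\,\nu\\0&\beta_{POS}(1-\nu)\end{pmatrix},\qquad \beta_{POS},\beta_{NEG}\in(0,1],\quad \nu\in[0,1).$$

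A nonlinear bias acts at rates that vary with the score, and hence with the distance from the decision boundary.

Theorems 3 and 4 allow arbitrary dependence on $x$. There, the data *keeps order* if every point of $B$ accepted by $h^*$ has a higher observed score than every point of $B$ rejected by $h^*$.

### 2.3 Fairness Interventions

Let $r$ be the share of Group $B$ in the training data. A *learner* is any rule that maps the training distribution to a classifier.

**Definition 2.** A *fairness notion* is any function $F$ of the normalized confusion matrix, with values in any set. The learner *$F$-ERM* minimizes

$$(1-r)\cdot(\text{error on }A)+r\cdot(\text{observed error on }B)$$

over all classifiers whose observed confusion matrices in the two groups have the same value of $F$. The notion $F$ *recovers from* $\mathcal B$ if, for all true distributions and all $\varphi\in\mathcal B$, the unique minimizer is $h^*$ whenever $r$ is small enough. Recovery by a general learner is defined in the same way.

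A small $r$ can always be arranged by down-weighting Group $B$ in the objective.

**Definition 3.** A *weight* is a vector $w\ge0$ with $w_0+w_1=1$. The notion *$w$-parity* is given by the *$w$-rate*

$$\rho_w(P,N)=\frac{w\cdot P}{w\cdot(P+N)}.$$

## 3 Recovery Behavior Across Bias Models

Suppose that each group has three points, with vectors $(1,9)$, $(4,6)$ and $(9,1)$. The classifier $h^*$ accepts the first two. Let the bias affect only the borderline point of Group $B$.

If half of the positives there are dropped, that point is observed as $(4,3)$, and plain ERM rejects it. Equal Opportunity excludes $h^*$, whose true positive rates now appear to be $15/16$ and $12/13$. The negatives are untouched, however, and equalizing false positive rates recovers $h^*$.

If those positives are mislabeled instead, the point is observed as $(7,3)$. Both of these constraints now exclude $h^*$. The number of records at each point is untouched, and Demographic Parity recovers $h^*$.

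In each case the successful constraint counts something that the bias leaves alone. We show next that a constraint can succeed in no other way.

## 4 Main Results

**Theorem 1 (Characterization).** *Let $\mathcal B$ be a bias model in which some bias moves the boundary. The following are equivalent.*

1. *Some fairness notion recovers from $\mathcal B$.*
2. *All biases in $\mathcal B$ keep order and conserve a common weight $w$.*
3. *For some weight $w$, $w$-parity recovers from $\mathcal B$.*

Call $\mathcal B$ *degenerate* if it lies in the span of $I$ and a single matrix.

**Theorem 2 (Uniqueness).** *Let $\mathcal B$ be as in Theorem 1 and nondegenerate, and let $F$ recover from it. Then the conserved weight $w$ is unique. Suppose that all biases in $\mathcal B$ are linear, or that $F$ is continuous on $\Omega$ with values in a Hausdorff space. Then for all $c,c'\in\Omega$,*

$$F(c)=F(c')\iff\rho_w(c)=\rho_w(c').$$

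Table 1 applies these theorems. Each model is assumed to keep order and to contain a bias that moves the boundary. "Score-dependent" means nonlinear, and "only" is meant in the sense of Theorem 2.

| Bias model | Conserved weights | Notions that recover |
|---|---|---|
| Under-representation at constant rates | $(1,0)$, $(0,1)$ | Several (degenerate) |
| Flips $1\to0$ at a constant rate | $(\frac12,\frac12)$, $(0,1)$ | Several (degenerate) |
| Both (Blum–Stangl) | $(0,1)$ | Only Equal Opportunity |
| Score-dependent flips | $(\frac12,\frac12)$ | Only Demographic Parity |
| Score-dependent loss of positives | $(1,0)$ | Only equal false positive rates |
| Blum–Stangl and score-dependent loss of negatives | $(0,1)$ | Only Equal Opportunity |
| Blum–Stangl and score-dependent flips or loss of positives | None | None |
| Blum–Stangl and constant flips $0\to1$ | None | None |

*Table 1: Recovery behavior of all fairness notions.*

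We next compare constraints with arbitrary learners. Let $\mathcal T$ be a compact convex set of nonnegative $2\times2$ matrices that contains $I$. Assume that all column sums are at most $1$ and all determinants are at least $\beta>0$. Define the *shift* and the *defect* of $\mathcal T$ by

$$\Delta=\max_{T\in\mathcal T}|g(Tm)|,\qquad \delta=\min_{\text{weights }w}\ \max_{T\in\mathcal T}\|w^\top(T-I)\|_\infty .$$

The shift measures how far the boundary can move. The defect measures how far $\mathcal T$ is from preserving a weighted count.

**Theorem 3 (Minimax optimality).** *Suppose that $o(x)=T(x)u(x)$, where the matrices $T(x)\in\mathcal T$ are arbitrary subject to the data keeping order.*

1. *Every learner has true excess error at least $\Delta\delta/40000$ on Group $B$ in some instance.*
2. *Let $w$ attain the defect, and let $\bar w$ be the average weight of an observed record of $B$. Run plain ERM on $A$. Then minimize the observed error on $B$, subject to the two $w$-rates differing by at most $\delta/(\beta\bar w)$. In every instance, the true excess error is zero on $A$ and at most $2\Delta\delta/\beta^3$ on $B$.*

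For example, let $\mathcal T$ be the convex hull of $I$ and the matrices that drop positives at rate $a$, drop negatives at rate $b$, and flip either label at rate $\nu$, with all rates at most $\frac14$. We may take $\beta=\frac12$, and

$$\Delta=\max(a,b,2\nu),\qquad \delta=\min_w\max\big(aw_1,\ bw_0,\ \nu|w_0-w_1|\big).$$

Any one of $w_1$, $w_0$ and $|w_0-w_1|$ can be made zero, but two of them are always at least $\frac13$. Hence $\delta$ is within a factor of $3$ of the second largest of $a,b,\nu$. This gives the rate stated in Section 1.1.

Finally, one feature-dependent mechanism is enough to make constraints as powerful as arbitrary learners for exact recovery.

**Theorem 4 (Completeness).** *Let $\mathcal B$ be any bias model. Let $I+M$ be a nonnegative matrix with column sums at most $1$ and positive determinant that moves the boundary. Suppose that*

$$o(x)=\varphi\big((I+t(x)M)\,u(x)\big),$$

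*where $\varphi\in\mathcal B$ and the rates $t(x)\in[0,1]$ are arbitrary subject to the data keeping order. If some learner recovers $h^*$ in all such instances, then so does $w$-parity for some weight $w$.*

### 4.1 Proof of Theorems 1 and 2

We first show that conservation suffices. For the converse, recovery forces $F$ to ignore every change that the bias can make to the confusion matrix of $h^*$. Yet $F$ cannot be locally constant, since it would then exclude nothing. We show that these two demands leave room only for a $w$-rate.

For a weight $w$, put $\psi(u)=g(u)/(w\cdot u)$. As a function of the score this is $(2s-1)/(w_0(1-s)+w_1s)$, which is strictly increasing.

**Lemma 1.** *Suppose that the data keeps order and that $w\cdot o(x)=\lambda\,w\cdot u(x)$ for all $x\in B$. Then $h^*$ is the unique minimizer under $w$-parity for all small $r$.*

*Proof.* The bias does not change the $w$-rate $\rho^*$ of $h^*$, so $h^*$ is feasible. Normalize the two observed distributions, and let $W_A$ and $W_B$ be their total weights. Put $\gamma=\min_{x\in A}|\psi(u(x))|>0$. Choose $\theta$ strictly separating the values $\psi(o(x))$ of the points of $B$ that $h^*$ accepts from those that it rejects.

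Let $h$ be feasible with common rate $\rho$, and let $D=\sum_{x\in A}|h(x)-h^*(x)|\,w\cdot u(x)$. Then $D\ge W_A|\rho-\rho^*|$, and the excess error of $h$ on $A$ is at least $\gamma D$. On $B$, its observed error minus that of $h^*$ is

$$\sum_{x\in B}(h^*(x)-h(x))\,(\psi(o(x))-\theta)\,w\cdot o(x)\;+\;\theta W_B(\rho^*-\rho).$$

The sum is positive unless $h=h^*$ on $B$. So $h^*$ is the unique minimizer whenever $(1-r)\gamma W_A>r|\theta|W_B$. ∎

For the rest of this subsection, $F$ recovers from $\mathcal B$ and $\varphi^\circ\in\mathcal B$ moves the boundary. By exchanging the labels if necessary, we assume $g(\varphi^\circ(m))<0$.

**Lemma 2.** *Every bias in $\mathcal B$ keeps order.*

*Proof.* Otherwise some mixture $\varphi$ of that bias with $I$ gives equal observed scores to some $u\in Q_+$ and $u'\in Q_-$. Rescale $u'$ so that $\varphi(u)=\varphi(u')$, and let each group consist of these two points. On $B$, the classifiers $h^*$ and $1-h^*$ have the same observed confusion matrix. Thus $h^*$ is not a unique minimizer. ∎

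For a distribution $\sigma$, let $c(\sigma)\in\Omega$ be the true confusion matrix of $h^*$, and let $\varphi(\sigma)$ be its observed matrix under $\varphi$. For $t\ge0$, the map $I+t\varphi$ is a positive multiple of a member of $\mathcal B$. Taking both groups to be $\sigma$, feasibility of $h^*$ gives

$$F\big(c(\sigma)+t\varphi(\sigma)\big)=F\big(c(\sigma)\big)\qquad(\varphi\in\mathcal B,\ t\ge0).\tag{1}$$

**Lemma 3.** *Every open neighborhood $O$ of a point $c=(P,N)\in\Omega$ contains a point $c'=(P',N')$ with $F(c')\neq F(c)$. If $\varphi^\circ$ conserves $w\in\mathbb R^2$ and $w\cdot(P+N)=0$, we may also require $w\cdot(P'+N')=0$.*

*Proof.* Take $t>0$ so small that $\varphi_t=I+t\varphi^\circ$ satisfies $(\varphi_t(P),\varphi_t(N))\in O$. Since $g(\varphi_t(m))<0$, some $u\in Q_+$ has $g(\varphi_t(u))<0$. Let each group consist of the three points $\varepsilon u$, $P-\varepsilon u$ and $N$, so that $h^*$ has matrix $c$.

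Rejecting the first point in $B$ lowers the observed error. The resulting observed matrix $c'$ must therefore be infeasible, so $F(c')\ne F(c)$. For small $\varepsilon$ it lies in $O$. If $w$ is conserved, then $w\cdot(P'+N')$ is a multiple of $w\cdot(P+N)$. ∎

We now replace nonlinear biases by matrices. Given $\varphi\in\mathcal B$ and $u_\pm\in Q_\pm$, let $T_\pm$ be the matrix that agrees with $\varphi$ at $m$ and at $u_\pm$. We call the linear map $T(P,N)=(T_+P,T_-N)$ on $\mathbb R^4$ an *interpolant* of $\varphi$.

**Lemma 4.** *Let $T$ be an interpolant of $\varphi\in\mathcal B$. Every $c\in\Omega$ has a neighborhood $O$ and a $t_0>0$ such that $F(c'+tTc')=F(c')$ for all $c'\in O$ and $0\le t\le t_0$.*

*Proof.* Define subspaces of $\mathbb R^2$ by

$$E_\pm=\Big\{\sum_i b_i\varphi(u_i):\ u_i\in Q_\pm,\ b_i\in\mathbb R,\ \sum_ib_iu_i=0\Big\},$$

where the sums are finite. We first claim that $F(c+e)=F(c)$ whenever $e\in E_+\times E_-$ and both $c$ and $c+e$ lie in $\Omega$. Since $\Omega$ is convex, it suffices to show that $F$ is locally constant in direction $e$ at every $c\in\Omega$.

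List the vectors $u_i$ that define $e$. Extend the list so that it spans $\mathbb R^2$ on each side and represents $c$ with strictly positive coefficients $a$. A positive coefficient vector defines a distribution $\sigma$, and $c(\sigma)$ and $\varphi(\sigma)$ are linear in the coefficients. Call these linear maps $V$ and $\Phi$. Then $V$ is onto, $Va=c$, and some $b$ has $Vb=0$ and $\Phi b=e$. For small $t>0$ there is a positive $a_t$ near $a$ with $(V+t\Phi)a_t=c$. By (1), for small $|\varepsilon|$,

$$F(c+\varepsilon te)=F\big((V+t\Phi)(a_t+\varepsilon b)\big)=F(Va_t)=F(c).$$

This proves the claim.

Next, $\varphi(P)-T_+P\in E_+$ for every $P\in Q_+$. Indeed, for $u\in Q_+$ near $m$ we can write $P=b_1u+b_2u_+$, and then $\varphi(P)-b_1\varphi(u)-b_2\varphi(u_+)\in E_+$. Now let $u\to m$. The same argument applies on the negative side.

Finally, apply (1) to the two-point distribution $c'=(P',N')$, and then apply the claim:

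$$F(c')=F\big(c'+t(\varphi(P'),\varphi(N'))\big)=F(c'+tTc').$$

All of these points lie in $\Omega$ when $c'$ is near $c$ and $t$ is small. ∎

**Lemma 5.** *For every interpolant $T$ and every $c\in\Omega$, $F$ is constant near $c$ in the subspace $Z_c=\{p(T)c:\ p\text{ a real polynomial}\}$.*

*Proof.* Choose distinct small $t_1,t_2,t_3>0$. Put $p_0(\xi)=\prod_i(1+t_i\xi)$ and $c_0=p_0(T)^{-1}c$. Simple real roots persist under perturbation, so every cubic $p$ near $p_0$ has the form $a\prod_i(1+t_i'\xi)$ with $a>0$ and $t_i'$ near $t_i$. Three applications of Lemma 4 give $F(p(T)c_0)=F(c_0)$. By the Cayley–Hamilton theorem, the points $p(T)c_0$ form a neighborhood of $c$ in $Z_{c_0}=Z_c$. ∎

For $w\ne0$ and $c=(P,N)\in\Omega$, define

$$H_c=\{(P',N'):\ (w\cdot P')(w\cdot N)=(w\cdot N')(w\cdot P)\}.$$

This is a hyperplane, since $P$ and $N$ are independent. These hyperplanes partition $\Omega$ according to the direction of $(w\cdot P,\,w\cdot N)$. When $w$ is a weight, they give the level sets of $\rho_w$.

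**Lemma 6.** *If $\mathcal B$ is nondegenerate, there are a vector $w\neq0$ and a set $\Omega'$ such that $F$ is constant near $c$ in $H_c$ for every $c\in\Omega'$. Here $\Omega'$ is obtained from $\Omega$ by forbidding finitely many directions for $P$ and for $N$. If all biases are linear, then $\Omega'=\Omega$.*

*Proof.* **Case 1: some bias is nonlinear.** Then some $\varphi\in\mathcal B$ is both nonlinear and moves the boundary. Indeed, if neither that bias nor $\varphi^\circ$ has both properties, their average does.

Some interpolant of $\varphi$ has $T_+\ne T_-$, since otherwise $\varphi$ would be linear. Both matrices send $m$ to $\varphi(m)$, and $(m,\varphi(m))$ is a basis. In this basis both are companion matrices, so their characteristic polynomials $\chi_+$ and $\chi_-$ differ.

Let $\Omega'$ forbid the eigenvectors of $T_+$ for $P$ and those of $T_-$ for $N$. Neither matrix is scalar, so only finitely many directions are forbidden. For $c\in\Omega'$, we have $p(T)c=0$ exactly when both $\chi_+$ and $\chi_-$ divide $p$. Hence

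$$\dim Z_c=\deg\operatorname{lcm}(\chi_+,\chi_-)\ge3.$$

Lemmas 3 and 5 exclude dimension $4$. So $\chi_+$ and $\chi_-$ share a real linear factor $\xi-\lambda$.

Each matrix $T_\pm-\lambda I$ is singular and sends $m$ to $d=\varphi(m)-\lambda m\ne0$. Both therefore have range $\mathbb Rd$. Take $w\perp d$. Then $w^\top T_\pm=\lambda w^\top$, so $Z_c\subseteq H_c$, with equality by dimension. Lemma 5 finishes this case.

**Case 2: all biases are linear.** Choose $T_1,T_2\in\mathcal B$ with $I,T_1,T_2$ independent. Let $\mathcal S$ be their span, and let $\mathcal C$ be the set of their strictly positive combinations. View $c\in\Omega$ as an invertible matrix with columns $P$ and $N$. By (1), $F(Gc)=F(c)$ for $G\in\mathcal C$.

It follows that $F(GG'c)=F(c)$ for $G,G'\in\mathcal C$ near $I$. By Lemma 3, the derivative of $(G,G')\mapsto GG'$ cannot be onto at any such pair. Its image is $\mathcal SG'+G\mathcal S$, and both summands have dimension $3$, so $\mathcal SG'=G\mathcal S$. Letting $G\to I$ gives $\mathcal SG'=\mathcal S$. These $G'$ span $\mathcal S$, so $\mathcal S$ is closed under multiplication.

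Let $Y$ span the line of matrices satisfying $\operatorname{tr}(YS)=0$ for all $S\in\mathcal S$. For $S\in\mathcal S$, the matrix $YS$ lies on this line as well. So a nonzero row $w^\top$ of $Y$ is a left eigenvector of every $S\in\mathcal S$. Thus $\mathcal Sc\subseteq H_c$, with equality by dimension. For $G\in\mathcal C$ near $I$, the notion $F$ is constant on $\mathcal CG^{-1}c$, which is a neighborhood of $c$ in $\mathcal Sc$. ∎

**Lemma 7.** *The vector $w$ of Lemma 6 is conserved by every bias in $\mathcal B$ and is a multiple of a weight.*

*Proof.* Let $T$ be any interpolant of any $\varphi\in\mathcal B$. Take $c\in\Omega'$ and an open ball $O\subseteq\Omega'$ around it. Each slice $O\cap H_{c'}$ is convex, so $F$ is constant on it. By Lemma 4, $F$ is also constant along the path $c+tTc$ for small $t\ge0$.

If $Tc\notin H_c$, the slices met by this path cover an open set, contradicting Lemma 3. Hence

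$$(w\cdot T_+P)(w\cdot N)=(w\cdot T_-N)(w\cdot P)$$

on $\Omega'$, and therefore for all $P$ and $N$. This bilinear identity forces $w^\top T_\pm=\lambda w^\top$ with a common $\lambda$. Since $u_+$ and $u_-$ can be varied separately, $\lambda$ depends on neither. So $\varphi$ conserves $w$.

Suppose that $w_0w_1<0$. Then $w\cdot z=0$ for some $z\in Q$. For generic small $a,b>0$, the pair $P=(a,z_1-b)$, $N=(z_0-a,b)$ lies in $\Omega'$. At this point $H_c=\{w\cdot(P'+N')=0\}$, so Lemma 6 contradicts the second part of Lemma 3. ∎

*Proof of Theorem 1.* Lemma 1 shows that 2 implies 3, and 3 trivially implies 1. Assume 1. Order is kept by Lemma 2. If $\mathcal B$ is nondegenerate, Lemma 7 supplies the weight. Otherwise $\mathcal B$ lies in the span of $I$ and the nonnegative matrix $\varphi^\circ$. By the Perron–Frobenius theorem, $\varphi^\circ$ has a nonnegative left eigenvector, and all of $\mathcal B$ conserves it. ∎

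*Proof of Theorem 2.* If two distinct weights were conserved, every bias would be linear and diagonal in the corresponding coordinates. Then $\mathcal B$ would be degenerate. So $w$ is unique.

Each level set $\Omega\cap H_c$ is convex. If all biases are linear, $F$ is locally constant on it, and hence constant. Otherwise $\Omega'\cap H_c$ is a dense subset made of finitely many convex pieces, and $F$ is constant on each piece. Continuity and connectedness then make $F$ constant on the whole level set. Thus $F=f\circ\rho_w$ on $\Omega$ for some function $f$.

To see that $f$ is injective, let $0<a<b<1$. Fix $(P,N)\in\Omega$, and take $t>0$ so small that $\varphi_t=I+t\varphi^\circ$ leaves $P$ and $N$ on their own sides. Choose $u\in Q_+$ with $\varphi_t(u)\in Q_-$. Scale $P,u,N$ to have weights $a$, $b-a$ and $1-b$, and let each group consist of these three points.

The classifier $h^*$ has rate $b$. Accepting only $P$ in Group $B$ gives a smaller observed error and an observed matrix in $\Omega$ with rate $a$. This choice must be infeasible, so $f(a)\ne f(b)$. ∎

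### 4.2 Proof of Theorem 3

**Lower bound.** We build two worlds with the same training distribution in which $h^*$ differs at one point. The other points hide this difference from the confusion matrix. Assume $\Delta\delta>0$, put $t=\frac1{20}$, and let $M$ range over $\mathcal T-I$.

Each column of $M$ has one nonnegative and one nonpositive entry. Replacing the entries of $v\in\mathbb R^2$ by their absolute values therefore cannot increase $\|v^\top M\|_\infty$. Hence $\max_M\|v^\top M\|_\infty\ge\delta\|v\|_1$ for every $v$.

Let $p$ range over $(0.3,0.7)$ and $(0.1,0.9)$. Every $y\in\mathbb R^2$ satisfies $\|y\|_\infty\le8\max_p|y\cdot p|$. So the convex hull $K_+$ of the vectors $\pm tMp$ has support function at least $t\delta\|v\|_1/8$. It thus contains the $\ell_\infty$ ball of radius $t\delta/8$. The same holds for the set $K_-$ defined using $(0.7,0.3)$ and $(0.9,0.1)$.

By symmetry between the labels, assume that some $M_0$ has $g(M_0m)=-\Delta$. Put

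$$b=t\Delta/2,\qquad u=(1,1+b),\qquad o=(I+tM_0)u,\qquad \varepsilon=t\delta/10 .$$

Then $g(u)=b\le0.05$ and $-1.1b\le g(o)\le-b$. Also $|o|\ge1.9$, and all coordinates of $u$ and $o$ are at most $1.25$. In particular $\varepsilon u\in K_+$ and $-\varepsilon o\in K_-$.

The disputed point $x_0$ is observed as $\varepsilon o$. In world 1 it has true vector $\varepsilon u$ and bias $I+tM_0$. In world 2 it is unbiased.

Write $\varepsilon u=\sum_j\pm\lambda_jtM_jp_j$ as a convex combination with positive coefficients. For each $j$, create a point observed as $\lambda_j(I+tM_j)p_j$. If the sign is $+$, this point has true vector $\lambda_jp_j$ in world 1 and is unbiased in world 2. If the sign is $-$, exchange the two roles. The true vectors of these points total $\varepsilon u$ more in world 2 than in world 1. Do the same on the negative side with $-\varepsilon o$ in place of $\varepsilon u$.

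After including $x_0$, the confusion matrix of $h^*$ is the same in both worlds, so they can share one Group $A$. The observed score of $x_0$ lies in $(0.35,0.65)$. The added positive points have observed score at least $0.65$, and the added negative points at most $0.35$. So order is kept in both worlds.

The total true mass is at most $2.5$. A learner that accepts $x_0$ with probability $q$ has excess error at least $(1-q)\varepsilon b/2.5$ in world 1 and at least $q\varepsilon b/2.5$ in world 2. The larger of these is at least $\varepsilon b/5=\Delta\delta/40000$.

**Upper bound.** Normalize the true mass of $B$ to $1$, and let $z=\sum_xo(x)$. The diagonal entries of each $T\in\mathcal T$ are at least $\beta$, so $\beta\le|z|\le1$. Plain ERM returns $h^*$ on $A$, with rate $\rho^*$. The constraint on $B$ reads $|L(h)|\le\delta|z|/\beta$, where

$$L(h)=\sum_x(h(x)-\rho^*)\,w\cdot o(x).$$

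For $h=h^*$, the same sum with $u$ in place of $o$ is zero. Since $|w\cdot o(x)-w\cdot u(x)|\le\delta|u(x)|$, we get $|L(h^*)|\le\delta$. Thus $h^*$ is feasible.

Let $h$ be a minimizer. It cannot lie below $h^*$ at one point and above $h^*$ at another. Otherwise, since order is kept, exchanging equal amounts of weight between the two points would lower the observed error. By symmetry assume $h\le h^*$. Wherever $h(x)<h^*(x)$ we must have $g(o(x))\le0$. Otherwise raising $h(x)$ would lower the error while moving $L(h)$ toward $L(h^*)$.

At such a point write $T=T(x)$, $u=u(x)$, $o=Tu$ and $p=Tm$. Then

$$\beta g(u)\le\det(T)\,g(u)=\det(p,o)=\tfrac12\big(|p|\,g(o)-|o|\,g(p)\big)\le\tfrac12\Delta|o| .$$

Since $\det(p,o)>0$, we also have $\beta/2\le s(p)<s(o)\le\frac12$. Hence $w\cdot o\ge\beta|o|/2$, and so $g(u)\le\Delta\,(w\cdot o)/\beta^2$. Summing over these points, the excess error is at most

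$$\frac{\Delta}{\beta^2}\big(L(h^*)-L(h)\big)\le\frac{2\Delta\delta}{\beta^3}.\qquad∎$$

### 4.3 Proof of Theorem 4

Suppose that some learner recovers. Theorem 3, applied to the segment from $I$ to $I+M$, shows that this segment has defect zero. So $w^\top M=0$ for some weight $w$, and $M$ has rank one with range $w^\perp$. By Lemma 1, it remains to show that every $\varphi\in\mathcal B$ conserves $w$.

Suppose that $\varphi$ does not. Then there is a pair $(P,N)\in\Omega$ with

$$\frac{w\cdot\varphi(P)}{w\cdot P}\ne\frac{w\cdot\varphi(N)}{w\cdot N}.$$

After a small perturbation, $MP$ and $MN$ are nonzero. The map

$$L_t=(I+tM)^{-1}=I-\frac{t}{1+t\operatorname{tr}M}\,M$$

preserves weights and moves vectors along $w^\perp$. Fix a small $t_1>0$ and put $q=(I+t_1M)m$. The score of $q$ lies strictly between those of $N$ and $P$. Since $L_{t_1}q=m$ and $g(Mm)\neq0$, the vectors $L_0q$ and $L_{2t_1}q$ lie on opposite sides of the boundary.

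For small $\tau>0$, let $\varphi_\tau=(1-\tau)I+\tau\varphi$. Let Group $B$ be observed as the three points $\varphi_\tau(P)$, $\varphi_\tau(N)$ and $\varepsilon\varphi_\tau(q)$. With $\{i,j\}=\{0,2t_1\}$ and $a,b$ near $t_1$, there are two explanations of this data.

- World 1 has bias $\varphi_\tau$ and true vectors $L_{t_1}P$, $\ L_{t_1}N$, $\ \varepsilon L_iq$.
- World 2 has bias $I$ and true vectors $L_a\varphi_\tau(P)$, $\ L_b\varphi_\tau(N)$, $\ \varepsilon L_j\varphi_\tau(q)$.

Both keep order, and their Bayes optimal classifiers differ at the third point.

The true $w$-rates of $h^*$ in the two worlds do not depend on $a$ or $b$. At $\varepsilon=0$ they differ by a nonzero amount that vanishes as $\tau\to0$. Choose $i$ and $j$ so that $h^*$ accepts the third point in the world with the lower rate. As $\varepsilon$ grows, that rate rises and the other falls. They meet at some $\varepsilon>0$, which tends to zero with $\tau$.

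Take $a=b=t_1$ and rescale world 1 so that the total weights agree. The columns of the two confusion matrices of $h^*$ now differ by vectors in $w^\perp$ that tend to zero with $\tau$. Since $MP$ and $MN$ are nonzero, small changes in $a$ and $b$ cancel these differences exactly. The worlds can therefore share one Group $A$ and one training distribution, and no learner recovers in both. ∎

## 5 Malicious Noise

In the model of [3, 14], an adversary mixes an $\alpha$ fraction of arbitrary examples into the data, and the classifier must satisfy the constraint on the mixture. For Equal Opportunity, [3] shows that the unavoidable loss in accuracy is $\Theta(\sqrt\alpha)$, compared with $\Theta(\alpha)$ for Demographic Parity. One might hope for a constraint that recovers like the first and is as robust as the second. None exists.

**Theorem 5.** *Let $F$ recover from the Blum–Stangl model, and let $0<\alpha\le\frac1{16}$. There are a true distribution and a corruption of rate $\alpha$ for which every classifier satisfying $F$ on the corrupted data has true excess error at least $\sqrt\alpha/20$.*

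*Proof.* By Theorem 2, $F$ is an injective function of the true positive rate on $\Omega$. Every positive matrix with $s(P)>s(N)$ is the image of a point of $\Omega$ under a positive diagonal matrix. By (1), the same description of $F$ holds on all such matrices.

Let $B$ have mass $r=\sqrt\alpha$, and put $\eta=r/4$. Each group has two points of equal mass, with scores $1-\eta$ and $\eta$. The adversary adds positive examples at the low-scoring point of $B$. That point keeps a score below $\frac12$, and it now holds at least an $\alpha/(r/2+\alpha)\ge r$ fraction of the positives of $B$.

Let a classifier accept the two points with probabilities $a_+,a_-$ in $A$ and $b_+,b_-$ in $B$. Its true excess error is

$$\tfrac12(1-2\eta)\big[(1-r)(1-a_++a_-)+r(1-b_++b_-)\big].$$

This is at least $r/5$ if $a_+\le a_-$, or $b_+\le b_-$, or $b_-\ge\frac12$. Otherwise both corrupted matrices are positive and have $s(P)>s(N)$, so their true positive rates agree. This gives $(1-\eta)a_+\le1-r/2$, and hence $1-a_+\ge r/4$. The excess error is then at least $\frac12\cdot\frac78\cdot\frac34\cdot\frac r4>r/20$. ∎

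## 6 More Than Two Labels

Now let the labels be grades $0,1,2$. The analogue of the Blum–Stangl model drops records and lowers grades at constant rates. Its biases are the nonnegative upper triangular matrices with positive diagonal and column sums at most $1$. A confusion matrix has one row for each label and one column for each prediction. The other definitions carry over.

**Theorem 6.** *No fairness notion recovers from this model.*

*Proof.* Suppose that $F$ does. As in (1), $F(Tc)=F(c)$ for every bias $T$ and every positive matrix $c$ whose columns have their strict maxima on the diagonal. For small $\varepsilon>0$, take

$$c=\begin{pmatrix}6&4&4\\2&6&4\\5&5&5\end{pmatrix},\qquad v=\varepsilon\begin{pmatrix}102\\111\\1\end{pmatrix},\qquad v'=\varepsilon\begin{pmatrix}2\\1\\1\end{pmatrix}.$$

Let $c_0,c_1,c_2$ be the columns of $c$. Let each group consist of the five points $v'$, $c_0-v'$, $v$, $c_1-v$ and $c_2$, so that $h^*$ has matrix $c$. Let $h$ exchange the predictions at $v$ and $v'$. With $d=v-v'$, its true matrix is

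$$c'=c+d\,(1,-1,0)=(I+dy^\top)c,\qquad y^\top=(0,-\tfrac12,\tfrac25).$$

The matrix $dy^\top$ is upper triangular. Fix a bias $G$ with all upper triangular entries positive and all column sums below $1$. For small $\varepsilon$, the matrix $G(I+dy^\top)$ is also a bias, and $c'$ still has its column maxima on the diagonal. With $T=\operatorname{diag}(1,\frac12,1)$, we obtain

$$F(Tc')=F(c')=F(Gc')=F\big(G(I+dy^\top)c\big)=F(c).$$

So under the bias $T$ it is feasible to use $h^*$ on $A$ and $h$ on $B$. This has lower observed error than $h^*$, since $\operatorname{tr}(Tc')-\operatorname{tr}(Tc)=100\varepsilon-55\varepsilon>0$. ∎

## 7 Discussion

Equal Opportunity succeeds in [1] because both biases studied there rescale the positives uniformly. Once the rate at which positives are lost or mislabeled varies with the score, that property fails, and so does the constraint. To choose a constraint as a correction, one should ask which weighted count of the records can still be trusted. Theorem 3 shows that, when all rates may depend on the features, no other use of the same data is substantially better in the worst case.

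These conclusions assume one reliably observed group, equal confusion matrices for $h^*$, and no side information about Group $B$ such as an unbiased unlabeled sample. Theorems 1, 2, 5 and 6 concern constraints that equate a statistic across groups, while Theorems 3 and 4 concern all learners. Finite-sample rates, the sharp dependence on $\beta$ in Theorem 3, and a full characterization for three or more labels remain open.

## References

1. A. Blum and K. Stangl. Recovering from biased data: Can fairness constraints improve accuracy? *FORC*, 2020.
2. K. Stangl. *Fairness, Accuracy, and Unreliable Data*. PhD thesis, arXiv:2408.16040, 2024.
3. A. Blum, P. Okoroafor, A. Saha and K. Stangl. On the vulnerability of fairness constrained learning to malicious noise. *AISTATS*, 2024.
4. M. Sharma and A. Deshpande. How far can fairness constraints help recover from biased data? *ICML*, 2024.
5. S. Maity, D. Mukherjee, M. Yurochkin and Y. Sun. Does enforcing fairness mitigate biases caused by subpopulation shift? *NeurIPS*, 2021.
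6. J. R. Anthis and V. Veitch. Causal context connects counterfactual fairness to robust prediction and group fairness. *NeurIPS*, 2023.
7. G. Taturyan, C. Laclau and S. Clémençon. A comprehensive view of fairness through distributional stability. arXiv:2609.37061, 2026.
8. J. Kleinberg and M. Raghavan. Selection problems in the presence of implicit bias. *ITCS*, 2018.
9. H. Jiang and O. Nachum. Identifying and correcting label bias in machine learning. *AISTATS*, 2020.
10. W. S. Lee and B. Liu. Learning with positive and unlabeled examples using weighted logistic regression. *ICML*, 2003.
11. A. K. Menon, B. van Rooyen and N. Natarajan. Learning from binary labels with instance-dependent noise. *Machine Learning*, 2018.
12. M. Hardt, E. Price and N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.
13. A. K. Menon and R. C. Williamson. The cost of fairness in binary classification. *FAT\**, 2018.
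14. N. Konstantinov and C. H. Lampert. Fairness-aware PAC learning from corrupted data. *JMLR*, 2022.
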